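# Self-Calibration of Random MIMO Arrays from One Pulse: An Efficient Algorithm and a Low-Degree Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study target localization from one pulse with a MIMO radar whose $L$ transmit and $L$ receive elements have known, uniformly random positions and completely unknown phases. The $K$ targets lie on a grid and have independent uniform phases and known total power. The signal-to-noise ratio per channel is at least 0 dB. We show that the scene can be recovered to any fixed accuracy, up to an unavoidable common shift and phase, for $K$ up to $L^2/\mathrm{polylog}$.

Recovery takes polynomial time if the strongest target carries a fraction $\mathrm{polylog}/L$ of the power, provided that the amplitudes are Swerling or the spacing of the two strongest targets is not repeated. Without these conditions, time $\exp((1+K/L)\,\mathrm{polylog})$ suffices.

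We also prove a converse for low-degree estimators, at 0 dB and for uniformly random directions on a grid of at least $L^{18}$ points. If no target carries more than a fraction $L^{-1-c}$ of the power, $0<c\le1$, then polynomials of degree $o(L^{c/6})$ estimate the field intensity asymptotically no better than a constant.

**Index Terms:** Compressive sensing, MIMO radar, random arrays, self-calibration, low-degree polynomials.

## I. Introduction

A MIMO radar with $L$ transmit and $L$ receive elements measures $L^2$ channels. Rossi, Haimovich and Eldar [1] proposed placing the elements at random over a large aperture. Adapting a theorem of Hügel, Rauhut and Strohmer [2], they concluded that about $K\log^2G$ channels localize $K$ targets on a grid of $G$ directions. The number of targets can then be nearly quadratic in the number of antennas.

This conclusion assumes that the phase of every element is known. Large sparse apertures make that difficult, since cables, oscillators and supporting structures drift. Unknown phases add only $2L$ parameters to $L^2$ measurements, so parameter counting suggests that they cost little. However, they destroy the array pattern and make the problem non-convex. We ask whether an efficient method can keep the quadratic gain.

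Practitioners estimate the phases from the scene itself. Steinberg's radio camera focuses on a dominant scatterer [3], and self-calibration in radio astronomy alternates between calibration and imaging [4], [5]. Recent algorithms for arrays include [6], [7].

Rigorous guarantees concern different models. The closest is that of Ling and Strohmer [8]. It uses independent measurements, whose number scales with the product of the sparsity and the number of calibration parameters. Here that scaling would allow only about $L$ targets. The methods of [9]–[11] use several snapshots. A dominant coefficient is known to help in bilinear recovery from independent Gaussian measurements [12]. We know of no earlier polynomial-time guarantee for one pulse, arbitrary phases on both sides of a random array, and $K\gg L$.

This work gives such a guarantee and locates its limit. The deciding quantity is the fraction $s$ of the echo power carried by the strongest target.

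- If $s$ exceeds $1/L$ by a polylogarithmic factor, a self-calibration loop recovers nearly $L^2$ targets in polynomial time, under the target models of Corollary 1. The strongest target may thus hold a vanishing share of the power.
- For smaller $s$, the same loop succeeds after a search over small partial scenes.
- If $s$ is polynomially below $1/L$, low-degree polynomial estimators fail for random scenes in noise on a sufficiently large polynomial-size grid (Theorem 2).

The loop follows [4], [5], and estimates phases from a leading singular vector, as in angular synchronization [13]. Each iteration uses fresh data, as in [14]. The key observation is that transmit and receive phase errors, estimated on separate subarrays, bias the image only through their product. The scale $1/L$ is familiar from spiked random matrices [15]. Our converse shows that the known array geometry does not let low-degree methods improve on it. The proof uses the cumulant bound of Schramm and Wein [16], with conditioning as in [17].

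Section II gives the model and Section III the algorithm. Section IV states the guarantees, Section V illustrates them, and Section VI concludes. Proofs are in the Appendix.

We write $e(t)=\exp(j2\pi t)$ and $\operatorname{ph}(w)=w/|w|$, with $\operatorname{ph}(0)=1$. The conjugate is $w^*$, and $\langle\mathbf x,\mathbf z\rangle=\sum_g x_gz_g^*$. Unmarked norms are Euclidean, spectral, or $L^2$ over one period. The Fourier coefficients of a 1-periodic $\varphi$ are $\hat\varphi(d)$. The letter $C$ denotes absolute constants that may change from line to line.

## II. System Model

### A. MIMO Radar Model

We use the array of [1, Sec. IV-D] with $M=N=L$. The normalized positions $\xi_m$ and $\zeta_n$ are known, independent and uniform on $[-\frac12,\frac12]$. For a finitely supported $\mathbf z\in\mathbb C^{\mathbb Z}$, define its field
$$f_{\mathbf z}(t)=\sum_g z_g\,e(gt).$$
The scene $\mathbf x$ is supported on at most $K$ points of $\{0,\dots,G-1\}$, where $G\ge2$. It is chosen independently of the array. After matched filtering, one pulse gives
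$$Y_{mn}=\gamma_m\gamma'_n\,\big[f_{\mathbf x}(\xi_m+\zeta_n)+W_{mn}\big],\qquad 1\le m,n\le L. \tag{1}$$
The noise entries are i.i.d. $\mathcal{CN}(0,\sigma^2)$, independent of the positions and the scene. The element phases $\gamma_m,\gamma'_n$ are arbitrary unknown numbers of modulus one.

We assume that $K$ and the total power are known, and normalize $\|\mathbf x\|=1$. We also use a known $B\ge1$ with
$$\sup_t|f_{\mathbf x}(t)|\le B,\qquad \sigma\le B. \tag{2}$$
For targets with independent uniform phases, the first bound holds with high probability for $B$ of order $\sqrt{\log G}$.

### B. Problem Formulation

Let $(S_d\mathbf x)_g=x_{g-d}$. Shifting the scene multiplies its field by $e(d\xi_m)e(d\zeta_n)$, which the element phases can absorb. We therefore call the vectors $\omega S_d\mathbf x$, with $|\omega|=1$, *equivalent* to $\mathbf x$, and set
$$\operatorname{dist}(\mathbf z,\mathbf x)=\min_{d\in\mathbb Z,\ |\omega|=1}\|\mathbf z-\omega S_d\mathbf x\|.$$
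The goal is a $K$-sparse $\hat{\mathbf x}$ with $\operatorname{dist}(\hat{\mathbf x},\mathbf x)\le\varepsilon$, with probability at least $1-\delta$. If there are exactly $K$ targets, all of magnitude above $\varepsilon$, this determines their directions exactly up to a common shift. Throughout, $0<\varepsilon,\delta\le\frac12$ and
$$\ell=\log\frac{GL}{\varepsilon\delta}.$$

## III. Self-Calibration Framework

Put $J=\lceil\log_2(1/\varepsilon)\rceil$ and $b=\lfloor L/(2J+3)\rfloor$. Form $2J+3$ disjoint groups of $b$ transmitters, and likewise for the receivers. Denote the clipped field by
$$\tilde f_{\mathbf z}=f_{\mathbf z}\min(1,B/|f_{\mathbf z}|).$$
By (2), $|\tilde f_{\mathbf z}-f_{\mathbf x}|\le|f_{\mathbf z}-f_{\mathbf x}|$ pointwise.

### A. One Round

A round takes a model $\mathbf z$ of the scene and a window $\Omega\subset\mathbb Z$. It uses transmit groups $\mathcal T_0,\mathcal T_1$ and receive groups $\mathcal R_0,\mathcal R_1$.

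1. Compare the data with the model:
$$H_{mn}=b^{-1}Y_{mn}\,\tilde f_{\mathbf z}(\xi_m+\zeta_n)^*. \tag{3}$$
2. Compute a leading pair $(\mathbf u,\mathbf v)$ of left and right unit singular vectors of the block $\mathcal T_0\times\mathcal R_0$ of (3).
3. For $m\in\mathcal T_1$ and $n\in\mathcal R_1$, estimate
$$\hat\gamma_m=\operatorname{ph}\Big(\sum_{i\in\mathcal R_0}H_{mi}v_i\Big),\qquad \hat\gamma'_n=\operatorname{ph}\Big(\sum_{i\in\mathcal T_0}u_i^*H_{in}\Big).$$
4. For $g\in\Omega$, form the image
$$w_g=z_g+\frac1{b^2}\sum_{m\in\mathcal T_1,\,n\in\mathcal R_1}\big[(\hat\gamma_m\hat\gamma'_n)^*Y_{mn}-f_{\mathbf z}(\xi_m+\zeta_n)\big]\,e\big(-g(\xi_m+\zeta_n)\big).$$
5. Keep the $K$ entries of $\mathbf w$ of largest modulus and project onto the unit ball. Call the result $\mathbf z^+$.

### B. The Complete Algorithm

The input includes a finite list $\mathcal Z$ of *seeds*. These are vectors of norm at most one, supported in $\{0,\dots,G-1\}$.

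1. Multiply the rows and columns of $\mathbf Y$ by independent uniform phases.
2. Run one round from every seed, on the same groups, with $\Omega=\{|g|\le2G\}$.
3. For each output, form (3) on one fresh pair of groups. Keep the output whose matrix has the largest spectral norm.
4. From that output, run $J$ successive rounds on fresh groups, with $\Omega=\{|g|\le3G\}$. Return the last output $\hat{\mathbf x}$.

Counting arithmetic operations and singular value decompositions, the cost is $(|\mathcal Z|+J)\operatorname{poly}(G,L)$.

After step 1, the effective element phases are i.i.d. uniform and independent of the positions and noise. Equivalent scenes then give identically distributed data. In analyzing fresh groups, we may therefore replace $\mathbf x$ by any equivalent vector.

## IV. Recovery Guarantees

### A. Statistics of One Round

In this subsection $b\ge2$, the vectors $\mathbf x$ and $\mathbf z$ are fixed, (2) holds, and $\|\mathbf z\|\le1$. We first relate the norm of a sampled field to its Fourier coefficients.

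**Lemma 1.** *Let $\varphi,\psi$ be measurable and 1-periodic, with $|\varphi|\le2B^2$ and $|\psi|\le B$. On a $b\times b$ block, put*
$$R_{mn}=b^{-1}\big[\varphi(\xi_m+\zeta_n)+W_{mn}\psi(\xi_m+\zeta_n)\big].$$
*For $t>0$, with probability at least $1-2\exp(-t)$,*
$$\|\mathbf R\|\le\sup_d|\hat\varphi(d)|+CB^2\sqrt{(t+\log b)/b}.$$

*Proof:* See Appendix A.

Let $\mathcal F$ be generated by the positions, phases and noise of the block $\mathcal T_0\times\mathcal R_0$. For an $\mathcal F$-measurable $\vartheta$ of modulus one, define the residual phase errors and their size by
$$p_m=\vartheta\gamma_m\hat\gamma_m^*,\qquad q_n=\vartheta^*\gamma'_n(\hat\gamma'_n)^*,\qquad \alpha^2=\mathbb E\big[|p_m-1|^2+|q_n-1|^2\mid\mathcal F\big].$$
By symmetry, $\alpha$ does not depend on $m\in\mathcal T_1$ or $n\in\mathcal R_1$.

**Lemma 2 (Calibration).** *In each of the following cases, $\vartheta$ can be chosen to give the stated bound.*

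1. *Suppose that $\langle\mathbf x,\mathbf z\rangle=\lambda>0$ and $|\langle S_d\mathbf x,\mathbf z\rangle|\le\lambda-\Delta$ for all $d\ne0$, where $\Delta>0$. If $b\ge CB^4\ell/\Delta^2$, then*
$$\mathbb E\alpha^2\le CB^4\ell/(b\Delta^2).$$
2. *If $b\ge CB^{16}\ell$, then*
$$\mathbb E\alpha^2\le CB^{10}\big(\|\mathbf z-\mathbf x\|^2+\sigma^2/b\big)+C\exp(-4\ell).$$

*Proof:* See Appendix B.

**Lemma 3 (Imaging).** *Let $\Omega$ contain the support of $\mathbf x$, with $|\Omega|\le7G$. Put $\eta=b^{-1/2}+\ell\sqrt K/b$. Then*
$$\mathbb E\min_{|\omega|=1}\|\mathbf z^+-\omega\mathbf x\|\le C\Big[\mathbb E\alpha^2+\eta\big(\|\mathbf z-\mathbf x\|+B\sqrt{\mathbb E\alpha^2}\big)+\frac{\sigma\ell\sqrt K}{b}\Big].$$

*Proof:* See Appendix C.

The phase error enters either squared or multiplied by the small factor $\eta$, which makes the loop contract. No restricted isometry property is used.

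### B. Recovery from a Seed

The *margin* of a seed $\mathbf z$ is the difference between the two largest terms of the sequence $|\langle S_d\mathbf x,\mathbf z\rangle|$, $d\in\mathbb Z$. For a single unit spike, it is the difference between the two largest target magnitudes.

**Theorem 1 (Recovery with unknown phases).** *Let $\mathbf x$ be a fixed $K$-sparse unit vector satisfying (2). Suppose that some $\mathbf z\in\mathcal Z$ has $\sup|f_{\mathbf z}|\le B$ and margin at least $\Delta>0$. If*
$$L\ge\Big(\frac{B\ell}{\delta}\Big)^{C}\Big[\frac1{\Delta^2}+\sqrt K\Big(1+\frac\sigma\varepsilon\Big)+\log|\mathcal Z|\Big], \tag{4}$$
*then, for arbitrary element phases, $\operatorname{dist}(\hat{\mathbf x},\mathbf x)\le\varepsilon$ with probability at least $1-\delta$.*

*Proof:* See Appendix D.

The algorithm is not told which seed is useful, and that seed's correlation with the scene can be nearly as small as $L^{-1/2}$.

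### C. Targets with Random Phases

Write $s=\max_g|x_g|^2$.

**Corollary 1.** *There is $\Lambda=(\ell/\delta)^C$ with the following property. Let the targets have arbitrary grid directions and magnitudes, and independent uniform phases. Let $\sigma\le1$ and*
$$L\ge\Lambda\sqrt K\,(1+\sigma/\varepsilon). \tag{5}$$
*Then seed lists that do not depend on the scene give the following guarantees for accuracy $\varepsilon$.*

1. *Suppose that $s\ge\Lambda/L$ and that no other pair of targets has the same spacing as the two strongest. Recovery succeeds in time $\operatorname{poly}(G,L)$ with probability at least $1-\delta$.*
2. *Suppose that, before normalization, the amplitudes are independent circular complex Gaussians with arbitrary variances (the Swerling model). The same polynomial-time algorithm applies, and the probability that $s\ge\Lambda/L$ but recovery fails is at most $\delta$.*
3. *With no further assumption, recovery succeeds in time $\exp(\Lambda(1+K/L))$ with probability at least $1-\delta$.*

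*Proof:* See Appendix E.

### D. A Lower Bound for Low-Degree Estimators

A converse must concern a quantity shared by all equivalent scenes. We use the field intensity
$$\Theta=|f_{\mathbf x}(\xi_0)|^2$$
at an independent, known, uniform position $\xi_0$. Recovering the scene determines this quantity. Indeed, if (2) holds and $\operatorname{dist}(\hat{\mathbf x},\mathbf x)\le\varepsilon$, then $|\tilde f_{\hat{\mathbf x}}(\xi_0)|^2$ has mean squared error at most $4B^2\varepsilon^2$ over $\xi_0$.

**Theorem 2 (Low-degree lower bound).** *Fix magnitudes $\rho_1,\dots,\rho_K$ with $\sum_k\rho_k^2=1$ and $\max_k\rho_k^2\le s$, where $L^{-2}\le s\le1$. Let the target directions, target phases and element phases be independent and uniform. Let $G\ge L^8$ and $\sigma>0$, and suppose that*
$$\theta:=200\,D^6Ls/\sigma^2\le\tfrac12.$$
*Let $P$ be any real polynomial of degree at most $D$ in the real and imaginary parts of $\mathbf Y$. Its coefficients may depend on the magnitudes, the element positions and $\xi_0$. Then*
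$$\mathbb E(P-\Theta)^2\ge1-s-2\theta^2-\frac{(4L+3)^{15}L^2}{G}. \tag{6}$$
*The constant estimator $P=1$ has error at most one.*

*Proof:* See Appendix F.

For $G\ge L^{18}$, the last term of (6) tends to zero as $L$ grows. Polynomials of polylogarithmic degree are a standard model of efficient estimation, including spectral methods [16]. Their failure is evidence of computational hardness, but does not exclude every polynomial-time algorithm.

## V. An Example

Take $G=L^{18}$, $\sigma=1$, fixed $\varepsilon$ and $\delta$, and $K=\lfloor L^a\rfloor$ targets with uniform directions and phases. The spacing condition in Corollary 1 then holds with probability $1-O(K^2/G)$. For large $L$, our results give the following.

| Scene | Time sufficient for recovery | Degrees ruled out |
|---|---|---|
| Equal powers, $0<a<1$ | Polynomial | None |
| Equal powers, $1<a<2$ | $\exp(L^{a-1}\operatorname{polylog}L)$ | $o(L^{(a-1)/6})$ |
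| $1<a<2$, one target with share $\Lambda/L$ | Polynomial | None |

The last two rows differ only by a vanishing fraction of the echo power.

## VI. Conclusions

Under the target models above, a random MIMO array needs no phase calibration to localize nearly $L^2$ targets from one pulse, up to a common shift. The computational cost depends on the strongest target. A power share slightly above $1/L$ permits polynomial-time recovery. In the setting of Theorem 2 at 0 dB, a polynomially smaller share defeats low-degree estimators.

The guarantees are non-uniform in the sense of [1], and the logarithmic factors have not been optimized. Unknown gain magnitudes, position errors and off-grid targets are not covered. The converse leaves open smaller grids and the noiseless case.

## VII. Appendix

### A. Proof of Lemma 1

Let $y_1,\dots,y_b$ be i.i.d. vectors of norm at most $\beta$ in a Hilbert space. They span at most $b$ dimensions. For independent signs $\epsilon_i$, Rudelson's inequality [18], [19] therefore gives
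$$\mathbb E_\epsilon\Big\|\sum_i\epsilon_iy_iy_i^H\Big\|\le C\beta\sqrt{\log b}\,\Big\|\sum_iy_iy_i^H\Big\|^{1/2}.$$
Symmetrizing and solving the resulting quadratic inequality yields
$$\Big(\mathbb E\Big\|\frac1b\sum_iy_iy_i^H\Big\|\Big)^{1/2}\le\|\mathbb Ey_1y_1^H\|^{1/2}+C\beta\sqrt{\frac{\log b}{b}}. \tag{7}$$

Apply (7) to $y_n=\varphi(\cdot+\zeta_n)$, whose second-moment operator has eigenvalues $|\hat\varphi(d)|^2$. This bounds the expected norm of the operator $T\mathbf v=b^{-1/2}\sum_nv_ny_n$.

Given the $\zeta_n$, the vectors $b^{-1/2}(\varphi(\xi_m+\zeta_n))_n$ are i.i.d., and their second-moment matrix has norm $\|T\|^2$. Let $Z$ be the norm of the noiseless part of $\mathbf R$. A second application of (7) gives
$$\mathbb EZ\le\sup_d|\hat\varphi(d)|+CB^2\sqrt{\log b/b}.$$

Let $\mathbf u,\mathbf v$ be leading singular vectors of that part. Changing $\xi_m$ decreases $Z$ by at most $4B^2|u_m|/\sqrt b$, and the analogous bound holds for $\zeta_n$. The squares of these decreases sum to at most $V=32B^4/b$. Under this condition, [20, Thm. 6.7] gives
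$$\Pr\big(Z>\mathbb EZ+\sqrt{2Vt}\big)\le\exp(-t).$$

Given the positions, the noise part has independent Gaussian entries of standard deviation at most $B\sigma/b$. By the contraction principle, its expected norm is at most $CB\sigma/\sqrt b$. Its norm is $(B\sigma/b)$-Lipschitz in the underlying standard Gaussians. Gaussian concentration and $\sigma\le B$ finish the proof. They also show that the noise part has mean squared norm at most $CB^2\sigma^2/b$. ∎

### B. Proof of Lemma 2

We use two elementary inequalities. First, for $w_0\neq0$,
$$|\operatorname{ph}(w)-\operatorname{ph}(w_0)|\le2|w-w_0|/|w_0|. \tag{8}$$
At $w=0$, this holds for any choice of the phase. Second, a unit vector $\mathbf a$ with $\sup|f_{\mathbf a}|\le B$ satisfies
$$|\langle S_d\mathbf a,\mathbf a\rangle|\le1-\frac1{4B^4}\qquad(d\ne0). \tag{9}$$
To prove (9), choose $\phi$ so that
$$1-|\langle S_d\mathbf a,\mathbf a\rangle|=\int|f_{\mathbf a}(t)|^2\big[1-\cos(2\pi dt+\phi)\big]\,\mathrm dt.$$
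The angle is within $\pi/(2B^2)$ of $2\pi\mathbb Z$ on a set of measure $1/(2B^2)$. This set carries at most half of $\int|f_{\mathbf a}|^2$. Elsewhere the bracket is at least $1/(2B^4)$.

Remove the true element phases from (3), and transform the singular vectors accordingly. Denote the resulting blocks on $\mathcal T_0\times\mathcal R_0$, $\mathcal T_1\times\mathcal R_0$ and $\mathcal T_0\times\mathcal R_1$ by $\mathbf H,\mathbf H',\mathbf H''$. Up to the convention at zero,
$$p_m=\vartheta\operatorname{ph}((\mathbf H'\mathbf v)_m)^*,\qquad q_n=\vartheta^*\operatorname{ph}((\mathbf u^H\mathbf H'')_n)^*.$$
Moreover, $\mathbb E\alpha^2=\mathbb EA$, where
$$A=\frac1b\sum_m|p_m-1|^2+\frac1b\sum_n|q_n-1|^2\le8.$$
Let $\mathbf o$ be the vector with all entries $b^{-1/2}$.

*Part 1.* Write $\mathbf H=\lambda\mathbf o\mathbf o^T+\mathbf R$, and decompose the other two blocks in the same way. Apply Lemma 1 to $\varphi=f_{\mathbf x}f_{\mathbf z}^*-\lambda$. Given the position of one element, its row or column of a remainder consists of independent centered sub-Gaussian variables. Hence, with probability at least $1-C\exp(-4\ell)$ and for $\tau=CB^2\sqrt{\ell/b}$:

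- each of the three remainders has norm at most $\lambda-\Delta+\tau$;
- all their row and column sums have modulus at most $\tau$.

Work on this event. In particular, $\|\mathbf R\mathbf o\|,\|\mathbf R^H\mathbf o\|\le\tau$. The hypothesis on $b$ gives $\tau\le\Delta/4$.

The largest singular value $s_1$ of $\mathbf H$ is at least $\lambda-\tau$, so $s_1-\|\mathbf R\|\ge\Delta/2$. Project the equations $\mathbf H\mathbf v=s_1\mathbf u$ and $\mathbf H^H\mathbf u=s_1\mathbf v$ onto $\mathbf o^\perp$:
$$s_1\|\mathbf u_\perp\|\le\tau+\|\mathbf R\|\|\mathbf v_\perp\|,\qquad s_1\|\mathbf v_\perp\|\le\tau+\|\mathbf R\|\|\mathbf u_\perp\|.$$
Both orthogonal components therefore have norm at most $2\tau/\Delta$. Projecting onto $\mathbf o$ gives $|s_1\mathbf o^T\mathbf u-\lambda\mathbf o^T\mathbf v|\le\tau$. Set $\vartheta=\operatorname{ph}(\mathbf o^T\mathbf v)$. By (8) and $\Delta\le\lambda$,
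$$\|\mathbf u-\vartheta\mathbf o\|,\ \|\mathbf v-\vartheta\mathbf o\|\le8\tau/\Delta. \tag{10}$$

Since $\|\mathbf H'\|\le2\lambda$, it follows that
$$\|\mathbf H'\mathbf v-\vartheta\lambda\mathbf o\|\le C\lambda\tau/\Delta.$$
The same bound holds for $\mathbf u^H\mathbf H''-\vartheta^*\lambda\mathbf o^T$. Applying (8) entrywise gives $A\le C\tau^2/\Delta^2$. The exceptional event contributes at most $C\exp(-4\ell)\le C/b$ to $\mathbb EA$, which proves Part 1.

*Part 2.* Let $\mathbf H_0,\mathbf H'_0,\mathbf H''_0$ be the blocks with entries $|f_{\mathbf x}(\xi_m+\zeta_n)|^2/b$. By (9), the preceding argument applies to them with $\lambda=1$ and $\Delta=1/(4B^4)$. Work on its good event.

The second singular value of $\mathbf H_0$ is at most the norm of its remainder, so its leading gap is at least $1/(8B^4)$. Since $\mathbf H_0$ is nonnegative, its leading singular vectors $\mathbf u_0,\mathbf v_0$ can be taken nonnegative. By (10), both are within $32B^4\tau$ of $\mathbf o$. Each row of $\mathbf H'_0$ has norm at most $B^2/\sqrt b$. Thus
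$$\sqrt b\,(\mathbf H'_0\mathbf v_0)_m\ge1-\tau-32B^6\tau\ge\tfrac12, \tag{11}$$
and likewise for the entries of $\mathbf u_0^T\mathbf H''_0$.

Put $E=\|\mathbf H-\mathbf H_0\|+\|\mathbf H'-\mathbf H'_0\|+\|\mathbf H''-\mathbf H''_0\|$. Bound the noiseless differences in Frobenius norm, and the noise as in Appendix A. This gives
$$\mathbb EE^2\le CB^2\big(\|\mathbf z-\mathbf x\|^2+\sigma^2/b\big).$$

By the Davis–Kahan theorem [21], a Hermitian perturbation moves a leading unit eigenvector, up to phase, by at most $C$ times its norm divided by the leading gap. Apply this to the Hermitian dilations of $\mathbf H_0$ and $\mathbf H$. For an $\mathcal F$-measurable $\vartheta$,
$$\|\mathbf u-\vartheta\mathbf u_0\|+\|\mathbf v-\vartheta\mathbf v_0\|\le CB^4E.$$
Since $\|\mathbf H'_0\|\le2$, we get $\|\mathbf H'\mathbf v-\vartheta\mathbf H'_0\mathbf v_0\|\le CB^4E$, and similarly on the receive side. By (8) and (11), $A\le CB^8E^2$. Taking expectations and adding the exceptional event proves Part 2. ∎

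### C. Proof of Lemma 3

Condition on $\mathcal F$. The pairs $(\xi_m,p_m)$ are then i.i.d., as are the pairs $(\zeta_n,q_n)$. The two families and the noise on $\mathcal T_1\times\mathcal R_1$ are mutually independent. Define
$$k=pq\,f_{\mathbf x}(\xi+\zeta)-f_{\mathbf z}(\xi+\zeta),\qquad k_g=k\,e(-g(\xi+\zeta)).$$
Then
$$\nu:=(\mathbb E|k|^2)^{1/2}\le\|\mathbf z-\mathbf x\|+2B\alpha.$$
The entry $w_g$ equals $z_g$, plus the average of $k_g$ over the block, plus a Gaussian term of variance $\sigma^2/b^2$. The Gaussian terms have expected maximum modulus at most $C\sigma\ell/b$. We split the average into its mean, two centered one-sided averages, and a doubly centered part.

*The mean.* Put $c_d=\mathbb E[p\,e(-d\xi)]$ and $c'_d=\mathbb E[q\,e(-d\zeta)]$. Independence gives
$$z_g+\mathbb Ek_g=\sum_dc_dc'_d\,x_{g-d}. \tag{12}$$
Bessel's inequality for $p-1$ and $q-1$, followed by Cauchy–Schwarz, gives $\sum_{d\ne0}|c_dc'_d|\le\alpha^2/2$. Also $\operatorname{Re}c_0=1-\frac12\mathbb E|p-1|^2$, and similarly for $c'_0$. Hence $0\le1-|c_0c'_0|\le\alpha^2/2$. The vector (12) is therefore within $\alpha^2$ of $\omega\mathbf x$, where $\omega=\operatorname{ph}(c_0c'_0)$.

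*The one-sided averages.* The functions $e(g\zeta)$ are orthonormal, so
$$\sum_g\mathbb E\,\big|\mathbb E[k_g\mid\xi,p]\big|^2\le\nu^2.$$
As a vector indexed by $g$, the centered average over transmitters thus has expected norm at most $\nu/\sqrt b$. The same holds for the receivers.

*The doubly centered part.* Symmetrize in both families. The expected maximum modulus of this part is at most
$$\frac4{b^2}\,\mathbb E\max_{g\in\Omega}\Big|\sum_{m,n}\epsilon_m\epsilon'_n\,k_g(m,n)\Big|.$$
For $r\ge2$, two applications of Khintchine's inequality bound the $L^r$ norm of each sum, over the signs, by $Cr(\sum_{m,n}|k(m,n)|^2)^{1/2}$. This bound does not depend on $g$. Taking $r=2+\log|\Omega|$ bounds the display by $C\ell\nu/b$.

*Thresholding.* Let $T$ be the union of the true and retained supports, so $|T|\le2K$. The thresholded vector is a best $K$-term approximation of $\mathbf w_T$. Projection onto the unit ball cannot increase its distance from $\omega\mathbf x$. Therefore
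$$\|\mathbf z^+-\omega\mathbf x\|\le2\|(\mathbf w-\omega\mathbf x)_T\|.$$
The conditional expectation of the right side is at most
$$C\big[\alpha^2+\nu/\sqrt b+\sqrt K\,\ell(\nu+\sigma)/b\big].$$
Averaging over $\mathcal F$ completes the proof. ∎

### D. Proof of Theorem 1

We have $J\le2\ell$ and $b\ge L/(C\ell)$. Thus (4) implies the hypotheses on $b$ in Lemma 2, and $\eta\le1$.

Let $\mathbf x'$ be equivalent to $\mathbf x$ and supported in the window. Write $d(\mathbf z)=\min_{|\omega|=1}\|\mathbf z-\omega\mathbf x'\|$. Lemma 2, Part 2, and Lemma 3 give an absolute $C_0\ge1$ such that a fresh round satisfies
$$\mathbb E\,d(\mathbf z^+)\le C_0B^{10}\big(d(\mathbf z)+\eta\big)d(\mathbf z)+C_0B^{11}\Big(\frac{\sigma\ell\sqrt K}{b}+\exp(-2\ell)\Big). \tag{13}$$
Set
$$\delta_0=\frac\delta{8\ell},\qquad\varepsilon_0=\frac{\delta_0}{8C_0B^{10}},\qquad\varepsilon_1=\frac{\varepsilon_0^2}{25}.$$
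Each is at least a fixed power of $\delta/(B\ell)$. All the smallness conditions below therefore follow from (4) with a large enough exponent.

*The seed round.* Take the seed in the hypothesis. Replace $\mathbf x$ by the equivalent vector whose correlation with it is largest and positive. This vector is supported in $\{|g|\le2G\}$. By Lemma 2, Part 1, and Lemma 3, the expected error of the output is at most
$$C\big[B^4\ell/(b\Delta^2)+B\eta\big]\le\delta\varepsilon_1/4.$$
With probability at least $1-\delta/4$, this candidate is within $\varepsilon_1$ of an equivalent scene.

*Selection.* Condition on all the candidates, and put
$$\lambda(\mathbf z)=\max_d\Big|\int e(dt)f_{\mathbf x}(t)\tilde f_{\mathbf z}(t)^*\,\mathrm dt\Big|.$$
Apply Lemma 1 with $t=\log|\mathcal Z|+4\ell$. Except with probability $2\exp(-4\ell)$, every candidate's matrix has norm at most $\lambda(\mathbf z)+\varepsilon_1$.

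For the accurate candidate, remove the element phases and test its matrix on $\mathbf o$. The row-sum estimate of Appendix B shows that its norm is at least $1-2\varepsilon_1$, except with probability $C\exp(-4\ell)$.

The selected $\mathbf z$ therefore has $\lambda(\mathbf z)\ge1-3\varepsilon_1$. Since $\|\tilde f_{\mathbf z}\|\le1$, some equivalent $\mathbf x'$ satisfies $\|f_{\mathbf x'}-\tilde f_{\mathbf z}\|^2\le6\varepsilon_1$. Also $\|\tilde f_{\mathbf z}\|\ge1-3\varepsilon_1$, so
$$\|f_{\mathbf z}-\tilde f_{\mathbf z}\|^2\le\|f_{\mathbf z}\|^2-\|\tilde f_{\mathbf z}\|^2\le6\varepsilon_1.$$
Hence $\|\mathbf z-\mathbf x'\|\le2\sqrt{6\varepsilon_1}<\varepsilon_0$. The two supports must intersect, so $\mathbf x'$ is supported in $\{|g|\le3G\}$.

*Refinement.* Keep this $\mathbf x'$. By (4), $\eta\le\varepsilon_0$ and the last term of (13) is at most $\delta_0\varepsilon\varepsilon_0/4$. Whenever $d(\mathbf z)\le\varepsilon_0$, Markov's inequality gives
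$$d(\mathbf z^+)\le\tfrac12\max\big(d(\mathbf z),\varepsilon\varepsilon_0\big)$$
with conditional probability at least $1-\delta_0$. After $J$ such rounds the error is at most $\varepsilon$. The total failure probability is at most $\delta/4+C\exp(-4\ell)+J\delta_0\le\delta$. ∎

### E. Proof of Corollary 1

Condition on the magnitudes. For a fixed set $Q$ of targets, apply Hoeffding's inequality at $20G$ equally spaced points, followed by Bernstein's derivative inequality. With probability at least $1-C\exp(-4\ell)$,
$$\sup|f_{\mathbf x_Q}|\le C\sqrt\ell\,\|\mathbf x_Q\|.$$
We may thus choose $B=C\sqrt\ell$ so that the fields of the scene and of the seeds constructed below are bounded by $B-1$.

For $r\le L$, let $\mathcal Z_r$ consist of all $r$-sparse seeds whose real and imaginary parts are multiples of $L^{-3}$. Then $|\mathcal Z_r|\le(GL)^{Cr}$. Rounding an $r$-sparse unit vector toward zero changes its margin by at most $4L^{-2}$ and its field by at most one. The margins below exceed $L^{-1/2}$, so rounding affects only constants. In each part we apply Theorem 1 with $\delta/2$.

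*Part 1.* The case of one target is immediate. Otherwise, let $\rho_1\ge\rho_2$ be the two largest magnitudes, and put $\rho=(\rho_1^2+\rho_2^2)^{1/2}$. Take as seed the restriction of $\mathbf x$ to these two targets, divided by $\rho$. Its correlation at shift zero is $\rho$.

At any other shift, at most one of its two points meets a target. That correlation is at most $\rho_1\rho_2/\rho\le\rho/2$. The margin is therefore at least $\sqrt s/2$, and (4) holds with the list $\mathcal Z_2$.

*Part 2.* The unnormalized powers $E_k$ are independent exponential variables. Put $y_k=\max_{i\ne k}E_i/\mathbb EE_k$. Almost surely exactly one power is the largest, so $\sum_k\mathbb E\exp(-y_k)=1$.

For $0<\beta\le1$, the probability that the two largest powers have ratio at most $1+\beta$ is
$$\sum_k\mathbb E\big[\exp(-y_k)-\exp(-(1+\beta)y_k)\big]\le\beta\sum_k\mathbb E\big[y_k\exp(-y_k)\big]\le2\beta(1+\log K).$$
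The last step splits each expectation at $y_k=1+\log K$.

Take $\beta=\delta/(8(1+\log K))$. Except with probability $\delta/4$, the unit spike has margin at least $\beta\sqrt s/4$. This spike belongs to $\mathcal Z_2$, and (4) holds whenever $s\ge\Lambda/L$.

*Part 3.* Let $Q$ contain the $r$ strongest targets, or all of them if there are fewer. Take $\mathbf z=\mathbf x_Q/\|\mathbf x_Q\|$. Then $\|\mathbf x_Q\|^2\ge\min(1,r/K)$, and every remaining magnitude is at most $\|\mathbf x_Q\|/\sqrt r$.

Conditional on $\mathbf x_Q$, Hoeffding's inequality gives
$$\max_d|\langle S_d\mathbf x_{Q^c},\mathbf z\rangle|\le C\sqrt{\ell/r}\,\|\mathbf x_Q\|$$
except with probability $C\exp(-4\ell)$. For $r\ge CB^8\ell$, this and (9) show that the margin is at least $\|\mathbf x_Q\|/(8B^4)$. Consequently,
$$\Delta^{-2}\le CB^8(1+K/r),\qquad\log|\mathcal Z_r|\le Cr\ell.$$

Choose $r=\lceil(\ell/\delta)^{C'}(1+K/L)\rceil$, with $C'$ large enough to control the term $K/r$ in (4). By (5), $L\ge\Lambda$ and $K/L\le L/\Lambda^2$. Taking the exponent of $\Lambda$ sufficiently larger than $C'$ gives $r\le L$, condition (4), and the stated running time. ∎

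### F. Proof of Theorem 2

*Reduction to cumulants.* Condition on the vector $\boldsymbol\chi$ of all $2L+1$ positions, including $\xi_0$. Then $\mathbb E\Theta=1$ and $\operatorname{var}\Theta=1-\sum_k\rho_k^4\in[1-s,1]$.

We use the following form of [16, Thm. 2.2]. Suppose that a real random vector $X$ is observed in independent standard Gaussian noise. Every degree-$D$ polynomial estimator of a scalar $\Theta$ has mean squared error at least
$$\operatorname{var}\Theta-\sum_{t=1}^D\frac1{t!}\sum_{i_1,\dots,i_t}\kappa(\Theta,X_{i_1},\dots,X_{i_t})^2,$$
where $\kappa$ denotes the joint cumulant.

Put $X^+_{mn}=\gamma_m\gamma'_nf_{\mathbf x}(\xi_m+\zeta_n)$ and $X^-_{mn}=(X^+_{mn})^*$. The noise $\gamma_m\gamma'_nW_{mn}$ is i.i.d. Gaussian and independent of these variables and of $\Theta$. The change of coordinates from $\sqrt2(\operatorname{Re}X^+,\operatorname{Im}X^+)$ to $(X^+,X^-)$ is unitary. The subtracted sum is therefore
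$$\sum_{t=1}^D\frac{\sigma^{-2t}}{t!}\sum\big|\kappa(\Theta,X^{\pm}_{m_1n_1},\dots,X^{\pm}_{m_tn_t})\big|^2. \tag{14}$$
The inner sum is over sequences of $t$ signed edges between transmitters and receivers.

Introduce another independent uniform phase $\gamma_0$, and put $X_0^+=\gamma_0f_{\mathbf x}(\xi_0)$ and $X_0^-=(X_0^+)^*$. Then $\Theta=X_0^+X_0^-$. A cumulant containing just one of these two factors vanishes, by rotation of $\gamma_0$. The formula for cumulants of products [22] thus lets us replace $\Theta$ in (14) by the two arguments $X_0^+,X_0^-$.

*Expansion of one cumulant.* Let $I$ index the resulting $t+2$ arguments. Attach the two new arguments to an extra vertex $0$, which has degree two. For $Q\subset I$, let $\mathbf c(Q)\in\mathbb Z^{2L+1}$ count the signed incidences of $Q$ at each vertex.

By rotation of the element phases, the cumulant vanishes unless $\mathbf c(I)=0$. Assume this condition. Then every vertex has even degree and $t$ is even. Put $h=t/2+1$.

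Let $\Gamma$ be the vector of all $2L+1$ phases. Given $\Gamma$, the targets are independent. The conditional cumulant of the arguments in $Q$ is thus
$$\Gamma^{\mathbf c(Q)}\Big(\sum_k\rho_k^{|Q|}\Big)\kappa_1(Q),$$
where $\kappa_1$ is the cumulant for one unit-magnitude target with all element phases equal to one. The law of total cumulance [23] expresses the full cumulant as
$$\sum_\pi\kappa\big(\Gamma^{\mathbf c(Q)}:Q\in\pi\big)\prod_{Q\in\pi}\Big(\sum_k\rho_k^{|Q|}\Big)\kappa_1(Q), \tag{15}$$
where $\pi$ ranges over partitions of $I$. If $|\pi|\ge2$, a nonzero term must have $\mathbf c(Q)\ne0$ for every $Q\in\pi$, because a joint cumulant with a constant argument vanishes.

Expand each $\kappa_1(Q)$ into moments. This introduces a partition $\pi'$ refining $\pi$. The one-target moment of a block $U$ vanishes if $|U|$ is odd. Otherwise its modulus is at most
$$\Psi_U=\Psi(\mathbf c(U)\cdot\boldsymbol\chi),\qquad\Psi(y)=\Big|\frac1G\sum_{g=0}^{G-1}e(gy)\Big|.$$

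Only partitions $\pi'$ with at most $h$ blocks contribute, so there are at most $h^{3h}$ pairs $(\pi,\pi')$. The outer cumulant in (15) has modulus at most $h^h$. So does the product of the coefficients in the moment expansions. Finally, $\sum_k\rho_k^{|Q|}\le s^{|Q|/2-1}$ for $|Q|\ge2$. Each pair therefore contributes at most
$$h^{2h}\,s^{h-|\pi|}\prod_{U\in\pi'}\Psi_U. \tag{16}$$

*A good event for the array.* Let $\mathcal G$ be the event that $\Psi(\mathbf c\cdot\boldsymbol\chi)\le L^{-2}$ for every nonzero integer vector with $\|\mathbf c\|_1\le15$. There are at most $(4L+3)^{15}$ such vectors. Since $\Psi(y)\le1/(2G\min_{i\in\mathbb Z}|y-i|)$,
$$\Pr(\mathcal G^c)\le(4L+3)^{15}L^2/G. \tag{17}$$

Suppose that the edge sequence uses $v$ distinct antennas, and that $a$ blocks of $\pi'$ have $\mathbf c(U)\ne0$. We claim that
$$L^v\,\mathbb E\Big[1_{\mathcal G}\prod_{U\in\pi'}\Psi_U^2\Big]\le L^{t-4a}. \tag{18}$$
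Divide these $a$ blocks into three classes, of sizes $a_1,a_2,a_3$.

1. Blocks with $\|\mathbf c(U)\|_1\le15$. On $\mathcal G$, their factors have product at most $L^{-4a_1}$.

2. Other blocks for which $\mathbf c(U)$ is nonzero at a vertex of degree two. Select such a block and such a vertex, discard the one other block that meets the vertex, and repeat. At least $a_2/2$ blocks are selected. Each selected vector has a nonzero coordinate at which all later ones vanish, so these vectors are linearly independent. Their inner products with $\boldsymbol\chi$ are therefore independent and uniform modulo one. Since $\Psi\le1$ and $\int\Psi^2=1/G$, the factors in this class have expected product at most $G^{-a_2/2}\le L^{-4a_2}$.

3. The remaining blocks. Each has at least 16 incidences at antennas of degree at least four. Summing over the antennas used gives
$$t-v=\sum\Big(\frac{\deg}2-1\Big)\ge\sum_{\deg\ge4}\frac{\deg}4\ge4a_3.$$

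Together these bounds prove (18).

If $|\pi|\ge2$, each block of $\pi$ contains a block of $\pi'$ with $\mathbf c(U)\neq0$. Hence $a\ge|\pi|$ and $s^{-2|\pi|}\le L^{4a}$. If $|\pi|=1$, then $s^{2h-2|\pi|}=s^t$. In both cases, (18) gives
$$L^v\,s^{2h-2|\pi|}\,\mathbb E\Big[1_{\mathcal G}\prod_U\Psi_U^2\Big]\le(Ls)^t.$$
By (16) and the triangle inequality in mean square, the full cumulant satisfies
$$L^v\,\mathbb E\big[1_{\mathcal G}|\kappa|^2\big]\le h^{10h}(Ls)^t\le(32\,t^5Ls)^t.$$
The last step uses $h\le t$ and $h\le2^{t/2}$ for even $t\ge2$.

*Summation.* Group the edge sequences by their signs and by which transmitters and receivers coincide. There are at most $2^tt^{2t}$ patterns, and a pattern with $v$ antennas has at most $L^v$ realizations. Since $t!\ge(t/3)^t$, the expectation of (14) on $\mathcal G$ is at most
$$\sum_{\substack{2\le t\le D\\ t\text{ even}}}\big(192\,t^6Ls/\sigma^2\big)^t\le2\theta^2.$$
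Combining this with (17) and $\operatorname{var}\Theta\ge1-s$ proves (6). ∎
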